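# The Round Complexity of Over-the-Air Federated Learning With Bounded Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— The latency and energy of over-the-air federated learning (OTA-FL) grow with the number of communication rounds. Liang et al. analyze OTA-FL with integrated sensing for $L$-smooth losses whose squared gradient norm is at most $G$. With initial gap $\Delta$, their bound needs on the order of $Q=L\Delta/\delta$ rounds to reach a squared gradient norm of $\delta$. We determine how far this number can be reduced by randomized schemes that evaluate one broadcast model per round, in unrestricted dimension. Suppose that $\delta$ is below a small constant times $\min\{G,L\Delta\}$, and that sensing and aggregation together contribute a mean squared gradient error of at most $\delta/4$. Then the optimal number of rounds is $\Theta(Q)\exp(-\Theta(\sqrt{(\delta/G)\ln Q}))$. The upper bound is attained by a server that occasionally repeats its own recent displacement without contacting the devices. The lower bound holds for every sensing schedule, even over a noiseless channel. For a fixed small ratio $\delta/G$, the best possible saving therefore exceeds every power of $\ln Q$ and falls short of every positive power of $Q$.**

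***Index Terms*— Federated learning, over-the-air computation, non-convex optimization, oracle complexity, lower bounds.**

## I. Introduction

OVER-THE-AIR *federated learning (OTA-FL)* aggregates local gradients through the superposition of radio signals [2], [3]. Liang et al. [1] combine it with online sample sensing and allocate the sensing, communication and computation resources jointly. Their convergence bound for *federated stochastic gradient descent (FedSGD)* [1, Theorem 1] contains sensing terms, aggregation terms and an initialization term $2\Delta/(\eta T)$. Here $\Delta$ is the initial loss gap, $T$ is the number of rounds, and the learning rate $\eta$ is at most $1/L$.

Resource allocation acts on the sensing and aggregation terms. The initialization term remains even with complete data and a perfect channel, and it requires on the order of $Q=L\Delta/\delta$ rounds to reach a squared gradient norm of $\delta$. Since every round costs time and energy, we ask how many of these rounds are necessary.

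### A. Related Work

Carmon et al. [4] proved that $\Omega(Q)$ queries are necessary for general $L$-smooth functions. Recent papers treat fixed dimension [5] and higher-order smoothness [6]. Chewi et al. [7] proved the $\Omega(Q)$ bound in dimension one for deterministic methods that see only gradients.

However, [1] also assumes a bound $G$ on the squared gradient norm. The hard function of [4] has squared gradients of order $L\Delta$. When $G$ is smaller, the function must be shortened, and it then certifies only on the order of $G/\delta$ queries. This number does not grow with $L$.

Bounded gradients are standard in nonsmooth optimization. There, approaching a point of small gradient is intractable [8], whereas the weaker Goldstein stationarity is attainable at a dimension-free cost [9]. That cost is optimal for zero-respecting methods [10]. For smooth functions, a deterministic method reaches Goldstein stationarity with only logarithmic dependence on $L$ [11]. These results leave open how the cost of an actual small gradient depends on $L$ when $\delta/G$ is fixed.

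Several ideas below are borrowed. Zero-chains and soft projection come from [4], which builds on the random embedding of [12]. Random stopping is taken from [13]. Our upper bound uses the principle that a Lipschitz curve is nearly straight at most scales [14], [15]. The angle doubling in our hard function resembles Nesterov's Chebyshev–Rosenbrock functions [16].

### B. Motivation and Contribution

The sensing term of [1] is a multiple of $G$, and the error budget is set on the same scale: the experiments use a threshold of $0.95$ with a normalized gradient bound of one. This suggests studying a fixed ratio $\delta/G$ with a large $L\Delta/G$, where the bound of [4] gives only a constant. Our contributions are as follows.

- **A faster scheme:** If $\delta\le\min\{G,L\Delta\}$ and the mean squared gradient error is at most $\delta/4$, a server-side modification of FedSGD needs at most $86Q\exp(-\frac1{20}\sqrt{(\delta/G)\ln Q})$ rounds. The errors may be biased.
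- **A matching lower bound:** This is our main result. If $\delta\le c\min\{G,L\Delta\}$, every randomized scheme that evaluates one model per round needs $cQ\exp(-C\sqrt{(\delta/G)\ln Q})$ rounds in sufficiently high dimension. At a fixed ratio $\delta/G$, this is $Q^{1-o(1)}$.

Section II gives the model. Sections III and IV present the two bounds, Section V discusses them, and Section VI concludes.

*Notation:* Norms are Euclidean unless subscripted, and $y_+=\max\{y,0\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## II. System Model

### A. Training Scheme

A server and several devices train a model $\mathbf w\in\mathbb R^q$. Let $\mathcal S_t$ be the samples sensed up to round $t$, and let $\mathcal S\supseteq\mathcal S_t$ be the complete dataset. Write $F(\mathbf w;\mathcal D)$ for the average sample loss over a set $\mathcal D$. As in [1, eq. (5)], the objective is $F=F(\cdot\,;\mathcal S)$.

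In round $t$, the server broadcasts one model $\mathbf w_{t-1}$. The devices evaluate their losses at this model, and the server receives

$$\mathbf g_t=\nabla F(\mathbf w_{t-1};\mathcal S_t)+\boldsymbol\varepsilon_t, \tag{1}$$

where $\boldsymbol\varepsilon_t$ is the aggregation error. A *scheme* is any rule, possibly randomized, that selects the broadcast models and an output $\hat{\mathbf w}$ from the information received. It has *accuracy* $\delta$ if $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\delta$.

### B. Assumptions

*Assumption 1 (Smoothness):* Every sample loss has an $L$-Lipschitz gradient.

*Assumption 2 (Gradient bound):* Every sample loss has squared gradient norm at most $G$ everywhere.

In [1] this bound is imposed in expectation along the iterates. We use the uniform version because a scheme may broadcast any model.

*Assumption 3 (Initial gap):* $F(\mathbf 0)-\inf F\le\Delta$.

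*Assumption 4 (Gradient error):* The law of $\mathbf g_t$ depends on the server's random choices only through the models broadcast so far. Conditionally on those models and on the earlier received vectors,

$$\mathbb E\|\mathbf g_t-\nabla F(\mathbf w_{t-1})\|^2\le\sigma^2. \tag{2}$$

This covers both sensing and aggregation. Suppose that the conditional mean square of $\boldsymbol\varepsilon_t$ is at most $\sigma_{\rm agg}^2$. Splitting the dataset as in [1, Lemma 1] shows that (2) holds with

$$\sigma=\sigma_{\rm agg}+2\sqrt G\,(1-|\mathcal S_1|/|\mathcal S|). \tag{3}$$

The *round complexity* $T^\star$ is the least $T$ such that, in every dimension, some scheme with at most $T$ rounds has accuracy $\delta$ on all instances satisfying Assumptions 1–4.

## III. FedSGD With Replay and Its Convergence

### A. Algorithm Design

A block of $2^j$ FedSGD steps consists of two blocks of $2^{j-1}$ steps. With a small probability $\rho$, our server skips the second half and repeats the displacement of the first. Such a *replay* needs no communication.

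**Algorithm 1** FedSGD With Replay

**Input:** Learning rate $\eta$, depth $m\ge1$, replay probability $\rho$. All coins are independent.

- $\mathrm{Block}_0(\mathbf w)$: Broadcast $\mathbf w$, receive $\mathbf g$, and return $\mathbf w-\eta\mathbf g$.
- $\mathrm{Block}_j(\mathbf w)$ for $j\ge1$: Compute $\mathbf w'=\mathrm{Block}_{j-1}(\mathbf w)$. With probability $\rho$, return $2\mathbf w'-\mathbf w$. Otherwise return $\mathrm{Block}_{j-1}(\mathbf w')$.
- Main loop: Set $\mathbf w^{(m)}=\mathbf 0$. For $j=m-1,\dots,0$, let $\mathbf w^{(j)}$ be $\mathbf w^{(j+1)}$ or $\mathrm{Block}_j(\mathbf w^{(j+1)})$, with probability $1/2$ each.

**Output:** $\hat{\mathbf w}=\mathbf w^{(0)}$.

For $\rho=0$, this is FedSGD stopped at a uniformly random time.

### B. Convergence Analysis

For the analysis, interrupt the main loop at $\mathbf w^{(j)}$ and run $\mathrm{Block}_j$ from there, with result $\tilde{\mathbf w}^{(j)}$. Define the descent rate and the squared speed at scale $j$ by

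$$\alpha_j=2^{-j}\,\mathbb E\big[F(\mathbf w^{(j)})-F(\tilde{\mathbf w}^{(j)})\big],\qquad \mathcal E_j=4^{-j}\,\mathbb E\|\tilde{\mathbf w}^{(j)}-\mathbf w^{(j)}\|^2 .$$

*Lemma 1:* If $\rho\le1/(4\sqrt m)$, then $\alpha_m\ge\alpha_0-\rho\sqrt{6Gm\,\mathcal E_0}$.

*Proof:* See Appendix A. □

*Theorem 1:* Let Assumptions 1–4 hold, with $0<\eta\le1/(2L)$ and $\rho\le1/(4\sqrt m)$. The output of Algorithm 1 and its number of rounds $\tau$ satisfy

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\frac{2\Delta}{\eta2^m}+\sigma^2+12G\rho^2m,\qquad \mathbb E\tau\le\tfrac23\,2^me^{-\rho m/2}. \tag{4}$$

If $\delta\le\min\{G,L\Delta\}$ and $\sigma^2\le\delta/4$, then

$$T^\star\le86\,Q\exp\Big(-\tfrac1{20}\sqrt{(\delta/G)\ln Q}\Big). \tag{5}$$

*Proof:* By smoothness and $\eta\le1/(2L)$,

$$F(\mathbf w)-F(\mathbf w-\eta\mathbf g)\ge\tfrac\eta2\|\nabla F(\mathbf w)\|^2+\tfrac\eta4\|\mathbf g\|^2-\tfrac\eta2\|\mathbf g-\nabla F(\mathbf w)\|^2 .$$

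Hence $\alpha_0\ge\frac\eta2\mathbb E\|\nabla F(\hat{\mathbf w})\|^2+\mathcal E_0/(4\eta)-\frac\eta2\sigma^2$. We also have $\alpha_m\le\Delta/2^m$ and

$$\rho\sqrt{6Gm\mathcal E_0}\le\mathcal E_0/(4\eta)+6\eta G\rho^2m .$$

Lemma 1 now gives the first part of (4). $\mathrm{Block}_j$ uses $(2-\rho)^j$ rounds on average, so $\mathbb E\tau=\frac12\sum_{j<m}(2-\rho)^j$. This gives the second part.

For (5), take $\eta=1/(2L)$, $32Q\le2^m<64Q$ and $\rho=\sqrt{\delta/(96Gm)}$. The error in (4) is then at most $\delta/2$. Since the coins determine $\tau$, the server can draw them in advance and redraw until $\tau\le2\mathbb E\tau$. This event has probability at least $1/2$, so conditioning on it at most doubles the error. In the unconditioned run used for this comparison, rounds beyond the budget may be taken to be exact. □

## IV. A Matching Lower Bound

We construct a loss with hidden coordinates, called *keys*, that must be discovered nearly in order. Keys are placed at $m+1$ scales to obstruct jumps of every length. The difficulty is that the keys of each scale resist the descent slightly. These resistances can add up to stop it while their Euclidean norm stays small, which creates an approximate stationary point.

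We avoid this by linking the scales through a train of planar *wheels*, each turning twice as fast as the previous one. When torque is lost at one scale, the later wheels shrink, so that the force on their rims recovers. Resistances $\gamma_j$ shrink the last wheel by a factor of at most $\exp(O(1+\sum_j\gamma_j))$. The Cauchy–Schwarz inequality then produces the same $\sqrt m$ as in Lemma 1.

### A. Construction of the Hard Loss

Fix $m\ge1$ and $K\ge2$, and put $M=m+2$. The stiffness $k$ is a large absolute constant, chosen in Appendix D. The variables are divided into levels $0,\dots,M$:

- Level $0$ contains a scalar $s$.
- Each level $j\ge1$ contains a wheel $z_j\in\mathbb C\cong\mathbb R^2$.
- Each level $j\le m$ contains real keys $x_{j,l}$, for integers $0\le l\le10\cdot2^j$.

The *rank* of key $(j,l)$ is $l2^{m-j}$. The key is *small* if $|x_{j,l}|<\nu_j$, where $\nu_j=2^{-j}e^{-K-5}$.

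*1) Auxiliary Functions:* Fix the following smooth functions, none of which depends on $m$, $K$ or $k$.

- $\chi$ is nonincreasing. It equals $1$ on $(-\infty,1]$, is positive on $(-\infty,2)$, and vanishes on $[2,\infty)$.
- $\iota$ is nondecreasing, with $\iota(v)=v$ for $v\ge-1$ and $\iota(v)=-2$ for $v\le-3$.
- $\lambda_A$ and $\lambda_R$ take values in $[-2,4]$. The first equals $4$ on $[5,17]$ and $-2$ outside $(4,18)$. The second equals $4$ on $[16,17]$ and $-2$ outside $(15,18)$.
- $\beta\ge0$ vanishes outside $(5,17)$, is at least $2$ on $[6,16]$, and satisfies $\beta'\ge100\beta$ on $(-\infty,16]$. A suitable bump function times $e^{100u}$ will do.
- $\psi$ has positive derivative, with $\psi(y)=y$ for $y\le3$ and $\psi(y)=4-e^{-y}$ for $y\ge4$.
- $h:\mathbb C\to[0,\infty)$ has positive derivative along every open ray leaving $1$. Near $1$ it is given by $h(e^{r+\mathrm i\phi})=(r+\phi)^2+\phi^2$, and $h(\zeta)=4|\zeta-1|^2$ for $|\zeta-1|\ge1/4$. The second formula dominates the first near $1$, so a radial cutoff in a small disc interpolates between them as required.
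- $f_0$ is convex, with $f_0'=-1$ on $(-\infty,7]$ and $f_0'=1$ on $[8,\infty)$.
- $\vartheta$ is nondecreasing, with $\vartheta(s)=s$ for $s\le8$ and $\vartheta(s)=9$ for $s\ge10$.

*2) Recursion Over Levels:* Let $\Omega_0$ be the whole space. Set $a_0=1$, $\theta_0=\vartheta(s)$ and $\phi_0=\Sigma_0=0$. On $\Omega_j$, put $v_{j,l}=x_{j,l}/a_j$ and $\zeta_{j+1}=2z_{j+1}e^{-2\mathrm i\theta_j}/a_j$, and define

$$\begin{aligned}
A_j&=\sum_l\big(\lambda_A(\theta_j-l)-\iota(v_{j,l})\big)_+^2, & B_j&=\sum_l\beta(\theta_j-l)\,\chi(v_{j,l}),\\
R_j&=\sum_l\big(\lambda_R(\theta_j-l)-\iota(v_{j,l})\big)_+^2, & P_{j+1}&=\psi\big(k\,h(\zeta_{j+1})\big),\\
U_j&=\big(\ln(2^{-j}/a_j)-K\big)_+^2, & D_j&=P_{j+1}+R_j+B_j+A_{j-2}+U_j .
\end{aligned} \tag{6}$$

Terms that refer to nonexistent variables are zero. The terms $A_j$ and $R_j$ push keys upward. The *brake* $B_j$ resists the rotation of a wheel without revealing a small key. The term $P_{j+1}$ couples adjacent wheels, and $U_j$ limits their shrinkage.

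Set $\Sigma_{j+1}=\Sigma_j+D_j$, and let $\Omega_{j+1}$ be the part of $\Omega_j$ where $\Sigma_{j+1}<3$. For $j<M$ and large $k$, the point $\zeta_{j+1}$ is close to $1$ on this set. Write $\zeta_{j+1}=e^{r_{j+1}+\mathrm i\phi_{j+1}}$ with the principal logarithm, and put

$$a_{j+1}=\tfrac12a_je^{r_{j+1}},\qquad\theta_{j+1}=2\theta_j+\phi_{j+1}.$$

Thus, on $\Omega_j$ with $1\le j\le M$, we have $z_j=a_je^{\mathrm i\theta_j}$ and

$$P_j=k\big[(r_j+\phi_j)^2+\phi_j^2\big],\qquad|r_j|+|\phi_j|\le0.1,\qquad0.45\le a_j/a_{j-1}\le0.6 . \tag{7}$$

Each sum in (6) has at most 14 nonzero terms, and $U_{j-1}<3$ on $\Omega_j$. Hence, on $\Omega_j$ with $0\le j\le M$,

$$a_j\ge2^{-j}e^{-K-2},\qquad\theta_j\le10\cdot2^j,\qquad D_j\le\bar D, \tag{8}$$

where $\bar D$ is an absolute constant that does not depend on $k$.

*3) Main Term:* Let $\omega_j=\chi(\Sigma_j)$ on $\Omega_j$ and $\omega_j=0$ elsewhere. With $C_*=2(\bar D+1)$, define

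$$f=f_0(s)+\sum_{j=0}^Ma_jV_j,\qquad V_j=\omega_j(D_j-\phi_j)+C_*(\omega_j-\omega_{j+1}). \tag{9}$$

The $j$-th summand is supported on $\{\Sigma_j\le2\}$. By induction, this is a closed set inside the open set $\Omega_j$. Extending the summand by zero therefore gives a function with locally Lipschitz gradient.

At a given point, let $n\le M$ be the last index with $\omega_n>0$. Differentiating (9) gives

$$\mathrm df=f_0'\,\mathrm ds+\sum_{j\le n}\big(\Lambda_j\,\mathrm dD_j+V_j\,\mathrm da_j-a_j\omega_j\,\mathrm d\phi_j\big), \tag{10}$$

where

$$\Lambda_j=a_j\omega_j+\sum_{i=j+1}^{M+1}|\chi'(\Sigma_i)|\big[C_*(a_{i-1}-a_i)-a_i(D_i-\phi_i)\big].$$

Here $a_{M+1}=0$, and terms with $\omega_i=0$ are omitted. Each bracket lies in $[0,Ca_{i-1}]$ by (7) and (8). Setting $\Lambda_j=0$ for $j>n$, we obtain

$$a_j\omega_j\le\Lambda_j\le Ca_j\qquad(j\le n), \tag{11}$$

with $C$ independent of $k$. In particular, $f$ is nonincreasing in every key.

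*4) Confining Term:* Put $z_0=1$. Assign an excess $X_\alpha$ to each wheel and each key by

$$X_j=|z_j|-\tfrac34\sqrt{\nu_j^2+|z_{j-1}|^2},\qquad X_{j,l}=-x_{j,l}-\nu_j .$$

Writing $\nu_\alpha=\nu_j$ when $\alpha$ belongs to level $j$, define

$$W=\max_{y\ge0,\ \|y\|\le1}\ \sum_\alpha\big(y_\alpha X_\alpha-\tfrac12\nu_\alpha y_\alpha^2\big). \tag{12}$$

The maximizer $y$ is unique and is the gradient of $W$ with respect to $X$. It has $y_\alpha=0$ whenever $X_\alpha\le0$. If $\|y\|<1$, then $y_\alpha=(X_\alpha)_+/\nu_\alpha$. The hard function is $f+W$.

### B. Properties of the Hard Loss

The first lemma gives a gradient bound that is independent of the number of levels.

*Lemma 2:* The function $f+W$ is continuously differentiable, its gradient has norm at most $C$, and its value at the origin exceeds its infimum by at most $C$. Along any line whose direction has level components $\boldsymbol\xi_j$, its derivative is Lipschitz with constant $Ce^K\sum_j2^j\|\boldsymbol\xi_j\|^2$.

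*Proof:* See Appendix B. □

The second lemma limits what one round can reveal.

*Lemma 3:* Let $b\ge0$. At a point where all keys of rank at least $b$ are small, the partial derivatives of $f+W$ in all keys of rank at least $b+2$ vanish.

*Proof:* See Appendix C. □

The third lemma excludes approximate stationary points until a key of rank $2^m$ has been found.

*Lemma 4:* There is an absolute constant $c_0\in(0,1)$ with the following property. Let $g_j$ be the norm of the level-$j$ component of $\nabla(f+W)$. If key $(0,1)$ is small, then $\|g\|_2>c_0$ or $\|g\|_1>c_0K$.

*Proof:* See Appendix D. □

### C. Round Lower Bound

*Theorem 2:* There are absolute constants $c,C>0$ such that the following holds. Let $\delta\le c\min\{G,L\Delta\}$ and

$$T\le c\,Q\exp\Big(-C\sqrt{(\delta/G)\ln Q}\Big). \tag{13}$$

In sufficiently high dimension, for every sensing schedule and every randomized scheme with $T$ rounds, there is an instance satisfying Assumptions 1–4 with $\sigma=0$ on which $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2>\delta$. This remains true if the server receives the exact value and gradient of every sample loss at each broadcast model.

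*Proof:* See Appendix E. □

## V. Discussion

Theorems 1 and 2 together characterize the round complexity.

*Corollary 1:* If $\delta\le c\min\{G,L\Delta\}$ and $\sigma^2\le\delta/4$, then

$$c\,Q\,e^{-C\sqrt{(\delta/G)\ln Q}}\ \le\ T^\star\ \le\ 86\,Q\,e^{-\frac1{20}\sqrt{(\delta/G)\ln Q}} .$$

### A. Room for Improvement

For a fixed small ratio $\delta/G$, the corollary gives $T^\star=Qe^{-\Theta(\sqrt{\ln Q})}$ as $Q\to\infty$. The round count of [1] can thus be reduced by an unbounded factor, but its exponent in $L\Delta$ cannot be reduced. This contrasts with the logarithmic dependence on $L$ that suffices for Goldstein stationarity [11]. When $\delta=O(G/\ln Q)$, the possible saving is only a constant factor. At a fixed cost per round, the same conclusions apply to total latency and energy.

Theorem 2 also covers the metric of [1], which averages the squared gradient norm over the iterates. All accumulated losses coincide on our instance, and returning a uniformly random iterate is a scheme.

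### B. Scope of the Results

The results concern worst-case orders in unrestricted dimension. We have not optimized the constants and do not claim a speedup at practical problem sizes. In particular, Theorem 2 does not cover the ratio $0.95$ used in the experiments of [1]. If devices may take local steps, its proof bounds the total number of models evaluated rather than the number of rounds. Finally, meeting the error condition of Theorem 1 through (3) requires most of the data to be sensed before the algorithm starts.

## VI. Conclusion

We determined the dimension-free round complexity of gradient-based OTA-FL with smooth losses and bounded gradients, for sufficiently small targets and gradient errors. The result is tight up to absolute constants in the prefactor and the exponent. Random replay saves a factor $\exp(\Theta(\sqrt{(\delta/G)\ln Q}))$, and no scheme that evaluates one model per round improves this order.

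## Appendix A: Proof of Lemma 1

Fix $1\le j\le m$. From $\mathbf w^{(j)}$, run $\mathrm{Block}_{j-1}$ twice in succession. Write the two displacements as $2^{j-1}(\mathbf M+\mathbf D)$ and $2^{j-1}(\mathbf M-\mathbf D)$, and put $d_j=\mathbb E\|\mathbf D\|^2$.

The block that defines $\alpha_{j-1}$ and $\mathcal E_{j-1}$ is distributed as the first or the second of these blocks, with probability $1/2$ each. Therefore

$$\alpha_{j-1}=2^{-j}\,\mathbb E\big[F(\mathbf w^{(j)})-F(\mathbf w^{(j)}+2^j\mathbf M)\big],\qquad\mathcal E_{j-1}=\mathbb E\|\mathbf M\|^2+d_j .$$

The displacement of $\mathrm{Block}_j$ is $2^j\mathbf M$ without a replay and $2^j(\mathbf M+\mathbf D)$ with one. The replay coin is independent of $(\mathbf w^{(j)},\mathbf M,\mathbf D)$. Since $F$ is $\sqrt G$-Lipschitz,

$$\alpha_j\ge\alpha_{j-1}-\rho\sqrt{Gd_j}. \tag{14}$$

Using $2\rho\langle\mathbf M,\mathbf D\rangle\le4\rho^2\|\mathbf M\|^2+\frac14\|\mathbf D\|^2$ and $\rho\le\frac14$, we also have

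$$\mathcal E_j=\mathbb E\|\mathbf M\|^2+2\rho\,\mathbb E\langle\mathbf M,\mathbf D\rangle+\rho d_j\le(1+4\rho^2)\mathcal E_{j-1}-\tfrac12d_j .$$

Dividing by $(1+4\rho^2)^j$ and summing gives $\sum_jd_j\le2(1+4\rho^2)^m\mathcal E_0\le6\mathcal E_0$. Summing (14) and applying the Cauchy–Schwarz inequality proves the lemma.

## Appendix B: Proof of Lemma 2

Constants in this appendix may depend on the absolute constant $k$.

*1) Gap:* The function $f_0$ is bounded below and $\sum_ja_j|V_j|\le C$. Moreover, $W\ge0$ and $W(\mathbf 0)=0$.

*2) Local Estimates:* Dots denote derivatives along a line with direction $\boldsymbol\xi$. On $\Omega_j$, put $\kappa_j=a_j^{-1}\sum_{i=j-2}^{j+1}\|\boldsymbol\xi_i\|$. Locally, $D_j$, $\phi_j$ and $a_j$ depend only on these four levels.

Each of $P_{j+1},R_j,B_j,A_{j-2},U_j$ is nonnegative and has Lipschitz gradient in its arguments $\zeta,\theta,v,\ln a$. Its gradient is therefore at most a constant times its square root. Derivatives in $v$ vanish for $|v|>4$, and derivatives in $\zeta$ decay exponentially. The chain rule gives

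$$|\dot D_j|\le C\sqrt{D_j}\,\kappa_j,\qquad|\dot\phi_j|+\frac{|\dot a_j|}{a_j}\le C\kappa_j,\qquad|\ddot D_j|+|\ddot\phi_j|+\frac{|\ddot a_j|}{a_j}\le C\kappa_j^2, \tag{15}$$

where second derivatives are understood almost everywhere on the line.

*3) Gradient of $f$:* Substitute $\mathrm d\phi_j=\mathrm d\theta_j-2\,\mathrm d\theta_{j-1}$ in the last term of (10). For $1\le j\le n$, that term contributes the coefficient $-a_j(\omega_j-e^{r_{j+1}}\omega_{j+1})$ to $\mathrm d\theta_j$. Its second part is absent when $j=n$, and $\|\nabla\theta_j\|=1/a_j$.

Each level occurs in a bounded number of terms of (10), so (11) and (15) give

$$\|\nabla f\|^2\le C+C\sum_{j\le n}(D_j+\omega_j-\omega_{j+1})+C\sum_{1\le j\le n}(r_j^2+\phi_j^2).$$

This is bounded, because $\sum_{j\le n}D_j\le2+\bar D$ and $r_j^2+\phi_j^2\le CD_{j-1}$.

*4) Smoothness of $f$:* By (15) and the Cauchy–Schwarz inequality, $\dot\Sigma_j^2+|\ddot\Sigma_j|\le C\sum_{i<j}\kappa_i^2$ for $j\le n+1$. The second derivative of $a_jV_j$ is thus at most $Ca_j\sum_{i\le j}\kappa_i^2$ in absolute value. Summing with (7) and (8) gives

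$$|\ddot f|\le C\sum_{i\le n}a_i\kappa_i^2\le Ce^K\sum_i2^i\|\boldsymbol\xi_i\|^2 .$$

*5) The Term $W$:* The map to $X$ is $2$-Lipschitz and $\|y\|\le1$, so $\|\nabla W\|\le2$. The singularity of $|z_j|$ at zero has no effect, because $y_j>0$ implies $|z_j|>\frac34\nu_j$. Strong concavity in (12) gives

$$|\ddot W|\le\sum_\alpha\big(\dot X_\alpha^2/\nu_\alpha+y_\alpha|\ddot X_\alpha|\big)\le C\sum_j\|\boldsymbol\xi_j\|^2/\nu_j ,$$

which has the required form.

## Appendix C: Proof of Lemma 3

Let key $(j,l)$ have rank at least $b+2$. It is small, so $|v_{j,l}|<1$ on $\Omega_j$, and neither $W$ nor $B_j$ depends on it locally. By (10), a nonzero partial derivative must come from $R_j$ or $A_j$.

For a level $i\le\min\{n,m\}$, put $l_i=\lfloor\theta_i\rfloor-6$. If $l_i2^{m-i}\ge b$, then key $(i,l_i)$ exists by (8) and is small. Since $\theta_i-l_i\in[6,7)$, it follows that

$$l_i2^{m-i}\ge b\quad\Longrightarrow\quad B_i\ge2\quad\Longrightarrow\quad\omega_{i+1}=0. \tag{16}$$

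A contribution from $R_j$ requires $\omega_j>0$ and $\theta_j>l+15$. Then $j\ge1$, since $\theta_0\le9$. By (7), $\theta_{j-1}>l/2+7$, so $l_{j-1}>l/2$. Now (16) gives $\omega_j=0$, a contradiction.

A contribution from $A_j$ requires $\omega_{j+2}>0$ and $\theta_j>l+4$. If $j<m$, then $\theta_{j+1}>2l+7$, so $l_{j+1}>2l$. If $j=m$, then $l_m\ge l-2\ge b$. In both cases (16) gives $\omega_{j+2}=0$, again a contradiction.

## Appendix D: Proof of Lemma 4

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $k$. We first take $k$ large, and then take $c_0\le1/k$ small in terms of $k$. Suppose, for a contradiction, that $\|g\|_2\le c_0$ and $\|g\|_1\le c_0K$. Let $\gamma_j$ be the norm of the level-$j$ component of $\nabla f$, with $\gamma_j=0$ outside $0\le j\le M$.

*1) Removing the Confining Term:* Both $f$ and $W$ are nonincreasing in the keys, so $\|(y_{j,l})_l\|\le g_j$.

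Suppose that $y_j>0$ for a wheel. If $\omega_{j-1}=0$, the gradient of $f$ in $z_j$ vanishes. Otherwise $|\zeta_j|>3/2$, so $\omega_j=0$, and $z_j$ enters (10) only through $P_j$, which increases with $|z_j|$. In either case the radial derivative of $f$ in $z_j$ is nonnegative. That of $W$ is at least $y_j-\frac34y_{j+1}$, where $y_{M+1}=0$.

Hence $y_j\le\frac34y_{j+1}+g_j$ for all wheels, and

$$\|y\|\le5c_0<1,\qquad\|\gamma\|_2\le8c_0,\qquad\|\gamma\|_1\le8c_0K. \tag{17}$$

In particular $X_\alpha\le\nu_\alpha$ for all $\alpha$. By (8), all keys at levels $j\le n$ have $v_{j,l}\ge-1$. If $n<M$, we also have $|\zeta_{n+1}|\le2$, that is, $|z_{n+1}|\le a_n$.

*2) The Case $s\ge7$:* Key $(0,1)$ gives $B_0\ge2$, so $n=0$. Also $R_0=0$ and $\Lambda_0\,\partial B_0/\partial\theta_0\ge200$. Changing $\theta_0$ in $P_1$ is equivalent to rotating $z_1$, so $|\Lambda_0\,\partial P_1/\partial\theta_0|\le2\gamma_1$. Therefore $\partial f/\partial s\ge f_0'+100\vartheta'\ge1$, contrary to (17). From now on, $s<7$.

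*3) Forces From the Keys:* For $j\le n$, the key derivatives of $R_j$, $B_j$ and $A_j$ all have the same sign. Thus

$$\Lambda_j\sqrt{R_j}+\Lambda_{j+2}\sqrt{A_j}\le a_j\gamma_j . \tag{18}$$

Write $\partial_\theta$ for the derivative in $\theta_j$, and define

$$b_j=a_j^{-1}\big[\Lambda_j\,\partial_\theta(R_j+B_j)+\Lambda_{j+2}\,\partial_\theta A_j\big].$$

We have $|\partial_\theta R_j|\le C\sqrt{R_j}$ and $|\partial_\theta A_j|\le C\sqrt{A_j}$. A key with $\theta_j-l\in(16,17)$ and $v_{j,l}<2$ forces $R_j\ge4$. Hence $\partial_\theta B_j\ge100B_j-C\sqrt{R_j}$. Finally, $\partial_\theta B_j=0$ wherever the nonnegative function $B_j$ vanishes. With (11) and (18), these facts give

$$b_j\ge100\,\omega_jB_j-C\gamma_j,\qquad\text{and}\qquad|b_j|\le C\gamma_j\ \text{ if }B_j=0. \tag{19}$$

*4) Balance at Each Wheel:* Set $t_0=1$. For $1\le j\le n$, define the tangential and radial forces

$$t_j=\omega_j-\frac{\Lambda_{j-1}}{a_j}\frac{\partial P_j}{\partial\phi_j},\qquad e_j=\frac{\Lambda_{j-1}}{a_j}\frac{\partial P_j}{\partial r_j},$$

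and put $\mu_j=2k\Lambda_{j-1}/a_j$. By (7),

$$\mu_jr_j=t_j-\omega_j+2e_j,\qquad\mu_j\phi_j=\omega_j-t_j-e_j . \tag{20}$$

If $\omega_{j-1}=1$, then $k\le\mu_j\le Ck$.

For $j<n$, (10) gives $\partial f/\partial\theta_j=-a_jt_j+2a_{j+1}t_{j+1}+a_jb_j$, and this has absolute value at most $a_j\gamma_j$. For $j=n$, the middle term is replaced by $\Lambda_n\,\partial P_{n+1}/\partial\theta_n$. As in Step 2, its absolute value is at most $2a_n\gamma_{n+1}$. Therefore

$$t_j=e^{r_{j+1}}t_{j+1}+b_j+O(\gamma_j)\quad(j<n),\qquad t_n=b_n+O(c_0). \tag{21}$$

Next, for $1\le j\le n$, dilate the wheel and the keys of level $j$ by a common factor. This leaves $R_j$, $B_j$ and $A_j$ unchanged. The derivative of $f$ under this dilation is

$$a_je_j-a_{j+1}e_{j+1}+a_jV_j-2\Lambda_j\sqrt{U_j},$$

where for $j=n$ the second term is replaced by $O(a_n\gamma_{n+1})$. The derivative is also $O(a_j\gamma_j)$, since at most 14 keys of the level have nonzero partial derivatives, and each has $|v_{j,l}|\le4$. Thus $|e_n|\le C$ and

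$$|e_j|\le0.6|e_{j+1}|+|V_j|+C\sqrt{U_j}+C\gamma_j\qquad(1\le j<n). \tag{22}$$

In particular, $|e_j|\le C$ for all $1\le j\le n$.

*5) A One-Step Estimate:* Suppose that $j\le n$, $\omega_j=1$ and $U_j=0$, and that either $j=n$ or $|t_{j+1}|\le2$. We claim that

$$D_j\le B_j+0.01 . \tag{23}$$

First, (18) gives $R_j+A_{j-2}\le C(\gamma_j^2+\gamma_{j-2}^2)$. If $j<n$, then (20) gives $P_{j+1}\le C/k$. If $j=n<M$, the gradient of $\psi(kh)$ at $\zeta_{n+1}$ has norm at most $\gamma_{n+1}$. The only critical point of this function in the disc $|\zeta|\le2$ is $1$, where the function vanishes. Compactness gives $P_{n+1}\le0.005$ once $c_0$ is small in terms of $k$. This proves (23).

*6) The Force Propagates Down the Train:* Let $J\le n$ be the largest index such that

$$\Sigma_J\le\tfrac12,\qquad|t_j-1|\le\tfrac12\ \ (j\le J),\qquad B_j=U_j=0\ \ (j<J).$$

The index $0$ qualifies, and $\omega_j=1$ for $j\le J$. Put $\hat t_j=t_j-1$ and $d_j=|r_j|+|\phi_j|$. Norms of $\hat t$, $d$ and $e$ are taken over $1\le j\le J$, and $p\in\{1,2\}$.

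For $1\le j<J$ we have $V_j=P_{j+1}+R_j+A_{j-2}-\phi_j$. Since $P_{j+1}\le\frac12$, we have $P_{j+1}\le\sqrt{P_{j+1}}\le C\sqrt k\,d_{j+1}$. Together with (18), (22) and $|e_J|\le C$, this yields

$$\|e\|_p\le C\big(1+\sqrt k\,\|d\|_p+\|\gamma\|_p\big). \tag{24}$$

For $1\le j\le J$, equations (19)–(21) give

$$\hat t_{j-1}=\hat t_j+\eta_j(\hat t_j+2e_j)+O(\gamma_{j-1}),\qquad\eta_j=\frac{t_j}{\mu_j}\cdot\frac{e^{r_j}-1}{r_j}\in\Big[\frac ck,\frac Ck\Big],$$

where the last quotient is $1$ if $r_j=0$. Hence $\hat t_0=0$ and

$$|\hat t_j|\le(1-c/k)|\hat t_{j-1}|+C|e_j|/k+C\gamma_{j-1}.$$

The geometric kernel of this recursion has $\ell_1$ norm $O(k)$ and $\ell_2$ norm $O(\sqrt k)$. Young's inequality gives

$$\|\hat t\|_p\le C\|e\|_p+Ck\|\gamma\|_p,\qquad\|\hat t\|_\infty\le C\|e\|_2/\sqrt k+C\sqrt k\,\|\gamma\|_2 . \tag{25}$$

By (20), (24) and (25),

$$k\|d\|_p\le C\big(\|\hat t\|_p+\|e\|_p\big)\le C\big(1+\sqrt k\,\|d\|_p+k\|\gamma\|_p\big).$$

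For large $k$, the middle term can be absorbed, leaving $\|d\|_p\le C/k+C\|\gamma\|_p$. Then (17) and (24) give $\|d\|_2\le C/k$ and $\|e\|_2\le C$. Our choice of $k$ and $c_0$ now ensures

$$\Sigma_J\le Ck\|d\|_2^2+C\|\gamma\|_2^2\le\tfrac14,\qquad|t_J-1|\le0.1,\qquad\ln(2^{-J}/a_J)\le\|d\|_1\le K-1. \tag{26}$$

By the last inequality and (7), $U_j=0$ for all $j\le\min\{J+2,n\}$.

*7) The Contradiction:* Suppose first that $B_J=0$. If $J=n$, then (19) and (21) give $t_J=O(c_0)$, contrary to (26). If $J<n$, they give $|t_{J+1}-1|\le\frac12$, and (23) gives $\Sigma_{J+1}\le0.26$. This contradicts the maximality of $J$.

Suppose instead that $B_J>0$. Then $J\le m$, and some key has $\theta_J-l\in(5,17)$ and $v_{J,l}<2$. Hence $A_J\ge4$, which forces $n\le J+2$. Iterating (21) gives, for $J\le j\le n$,

$$t_j=\sum_{i=j}^n\pi_{ji}b_i+O(c_0),\qquad\pi_{ji}\in[0.8,1.25].$$

Since $t_J\le1.1$ and each $b_i\ge-Cc_0$, we obtain $\sum_{i=J}^n|b_i|\le1.5$ and $|t_j|\le2$ for these $j$.

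For any such $j$ with $\omega_j=1$, (19) gives $B_j\le0.02$, and (23) gives $D_j\le0.03$. Starting from $\Sigma_J\le\frac14$, apply this first to $j=J$ and then to $j=J+1$. It shows that $\omega_{J+1}=\omega_{J+2}=1$. Now (18) gives $\sqrt{A_J}\le Cc_0$, contrary to $A_J\ge4$.

## Appendix E: Proof of Theorem 2

*1) Rescaling the Levels:* Let $\epsilon\in(0,1]$ and $K=2+\epsilon\sqrt m$. Define $H$ by multiplying the level-$j$ arguments of $f+W$ by $\varsigma_j=\min\{1,\epsilon2^{(M-j)/2}\}$. By Lemma 2, the gradient norm and the gap of $H$ are at most an absolute constant $C_1$. Its smoothness constant is at most $C\epsilon^22^me^{\epsilon\sqrt m}$.

We have $\varsigma_j\ge\epsilon$ and $\sum_j\varsigma_j^{-2}\le m+3+2/\epsilon^2\le4K^2/\epsilon^2$. Therefore $\|g\|_2\le\|\nabla H\|/\epsilon$ and $\|g\|_1\le2K\|\nabla H\|/\epsilon$.

Call a key argument of $H$ *tiny* if its absolute value is below $\nu_M$. The corresponding key of $f+W$ is then small. By Lemma 4,

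$$\|\nabla H\|\ge c_0\epsilon/2\qquad\text{whenever key }(0,1)\text{ is tiny}. \tag{27}$$

*2) Hiding the Keys:* Let $\mathcal K$ be the set of keys. Give each $\alpha\in\mathcal K$ its own block of $d$ coordinates in a vector $\mathbf y$. Draw independent uniform indices $\pi(\alpha)\in\{1,\dots,d\}$.

Let $\Pi$ be a smooth, radial, $1$-Lipschitz map that is the identity on the ball of radius $R$, takes values in the ball of radius $2R$, and has second derivative $O(1/R)$. Let $\Psi$ be smooth and convex, with $\Psi=0$ on $[0,R/2]$, $\Psi'=C_1+1$ on $[R,\infty)$, and $\Psi''=O(1/R)$.

Define $H_\pi$ by substituting $\Pi(\mathbf y)_{\alpha,\pi(\alpha)}$ for each key $\alpha$ in $H$ and adding $\Psi(\|\mathbf y\|)$. For large $R$, it satisfies the gradient, gap and smoothness bounds of $H$ up to absolute factors.

If $\|\mathbf y\|\ge R$, then $\|\nabla H_\pi\|\ge1$. Otherwise the added term has gradient $\mu\mathbf y$, with $0\le\mu\le C/R$. A nonzero key derivative of $H$ is negative and occurs only where that key is at most $4/\epsilon$. The added term thus lowers the gradient norm by at most $C\sqrt{|\mathcal K|}/(\epsilon R)$. For large $R$, (27) therefore holds for $H_\pi$ with the bound $c_0\epsilon/4$.

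*3) Limiting the Information:* Let $T\le2^{m-1}$, and write $\mathbf w_T$ for the output. Let $\mathcal K_t$ be the set of keys of rank at least $2t$. Let $E_t$ be the event that all these keys are tiny at $\mathbf w_t$. On $E_t$, Lemma 3 shows that setting the keys in $\mathcal K_{t+1}$ to zero leaves $H_\pi$ unchanged near $\mathbf w_t$.

Consider an auxiliary run in which each broadcast $\mathbf w_t$ is answered using this modified function. In that run, $\mathbf w_t$ is independent of the indices $\pi(\alpha)$ with $\alpha\in\mathcal K_t$. At most $4R^2/\nu_M^2$ coordinates of $\Pi(\mathbf y)$ have absolute value at least $\nu_M$. Hence

$$\Pr(E_t\text{ fails})\le\frac{4R^2}{\nu_M^2d}.$$

For large $d$, the events $E_0,\dots,E_T$ all hold with probability at least $1/2$. The true and auxiliary runs then coincide, and key $(0,1)$, whose rank is $2^m\ge2T$, is tiny at the output. Averaging over $\pi$, some fixed $\pi$ satisfies

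$$\mathbb E\|\nabla H_\pi(\mathbf w_T)\|^2\ge c_0^2\epsilon^2/32 .$$

*4) Choosing the Parameters:* Let $C_2$ be an absolute bound on the gradient norm and the gap of $H_\pi$. Give every sample the loss

$$F(\mathbf w)=\frac{\Delta}{C_2}\,H_\pi\!\Big(\frac{\sqrt G}{\Delta}\,\mathbf w\Big),$$

and use a noiseless channel. Assumptions 2–4 then hold with $\sigma=0$, for every sensing schedule. The expected squared gradient at the output is at least $c_0^2\epsilon^2G/(32C_2^2)$. Choose $\epsilon^2=64C_2^2\delta/(c_0^2G)$, so that this equals $2\delta$. The hypothesis $\delta\le cG$ ensures $\epsilon\le1$.

The smoothness constant of $F$ is at most $C_3(\delta/\Delta)2^me^{\epsilon\sqrt m}$, for an absolute constant $C_3\ge1$. Take the largest $m$ with $C_32^me^{\epsilon\sqrt m}\le Q$, so that Assumption 1 holds. The hypothesis $\delta\le cL\Delta$ ensures $m\ge1$. By maximality and $m\le\log_2Q$,

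$$2^{m-1}\ge c\,Q\,e^{-\epsilon\sqrt m}\ge c\,Q\exp\Big(-C\sqrt{(\delta/G)\ln Q}\Big).$$

This covers every $T$ in (13) and completes the proof.

## References

[1] Y. Liang, Q. Chen, G. Zhu, H. Jiang, Y. C. Eldar, and S. Cui, "Communication-and-energy efficient over-the-air federated learning," *IEEE Trans. Wireless Commun.*, doi: 10.1109/TWC.2024.3501297.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, pp. 491–506, 2020.

[3] X. Cao, G. Zhu, J. Xu, and S. Cui, "Transmission power control for over-the-air federated averaging at network edge," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 5, pp. 1571–1586, 2022.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[5] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," *arXiv:2612.42959*.

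[6] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," 2026, *arXiv:2606.05438*.

[7] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2023.

[8] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[10] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," 2026, *arXiv:2609.17780*.

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Proc. Conf. Learn. Theory*, 2023.

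[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[13] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.

[14] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, pp. 1–15, 1990.

[15] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geom. Funct. Anal.*, vol. 9, pp. 1092–1127, 1999.

[16] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Anal.*, vol. 75, no. 3, pp. 1282–1289, 2012.
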